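# Sharp Lower Bounds on Convergence Time and Julia Set Dimension for a Class of Equation Solvers near a Degenerate Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the one-parameter family of solvers of Kou, Li and Wang on a complex quadratic with simple roots, as the parameter $\theta\ne12$ tends to $12$. Put $\Lambda=\log(32/|\theta-12|)$. Let the starting point have a fixed density on a certain open set, which contains all distant points. We prove that the number of iterations divided by $\Lambda$ converges in law to an exponential variable, and that each root is reached with limiting probability $1/2$. The Julia set has Hausdorff dimension at least $2-(\kappa_*+o(1))/\Lambda$, where $\kappa_*$ is given by an area integral. We then construct real parameters $\theta_k\to12$ whose free critical points land exactly on the roots. These stable members attain asymptotically both the dimension bound and the resulting lower bound on the mean number of iterations.

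**Keywords:** nonlinear equation; iterative algorithm; parameter space; chaotic transient; escape rate; Hausdorff dimension

## 1. Introduction

Consider a nonlinear equation $\mathcal F(x)=0$. Kou, Li and Wang [1] proposed the iteration

$$
x\mapsto x-\Big[I-\tfrac34\big(I-\tfrac34\theta\mathcal M\big)\mathcal M\Big]v,\tag{1}
$$

where $v=\mathcal F'(x)^{-1}\mathcal F(x)$ and $\mathcal M=\mathcal F'(x)^{-1}\big(\mathcal F'(x-\frac23v)-\mathcal F'(x)\big)$. It has order at least three, and order four when $\theta=2$.

Sharma, Argyros, Parhi and Sunanda [2] obtained convergence balls for (1) in Banach spaces. They also drew its parameter plane on quadratics, where a member is regarded as *stable* if its free critical points converge to the roots. Can these two analyses be combined into a quantitative guarantee? For stable members with bounded $\theta$, one might expect most starting points to enter a convergence ball within a bounded number of steps.

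We show that this fails, and we determine the exact size of the failure near one parameter. In [2], the fixed point associated with divergence has a multiplier of modulus $32/|\theta-12|$. It is most strongly repelling near $\theta=12$. At $\theta=12$, however, the iteration for $x^2-1$ is

$$
R_0(x)=\frac{15x^4-10x^2+3}{8x^5},
$$

which has the superattracting cycle $\{0,\infty\}$. Let $U$ be the basin of this cycle, and let $B$ be the union of the basins of $\pm1$ under $R_0$. Define

$$
\kappa=\frac1{7\pi}\int_B\frac{dA(x)}{|x|^2},\qquad \chi=\frac5{14}\log5,\qquad \kappa_*=\frac\kappa\chi,\qquad \Lambda=\log\frac{32}{|\theta-12|}.
$$

Let $J_\theta$ be the Julia set of (1) for $x^2-1$. Let $N$ be the number of steps needed to reach a fixed small neighborhood of the roots, and let $\sigma$ be normalized spherical area. We prove that, on $U$, the variable $N/\Lambda$ is asymptotically exponential with rate $\kappa$. We also prove that

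$$
\liminf_{\theta\to12}\frac1\Lambda\int N\,d\sigma=\frac{\sigma(U)}{\kappa},\qquad
\limsup_{\theta\to12}\Lambda\,(2-\dim_HJ_\theta)=\kappa_*.\tag{2}
$$

The limits run over all complex $\theta\neq12$, and both are attained along a sequence of real stable members.

Campos, Canela and Vindel [3] observed a similar degenerate parameter in the Chebyshev–Halley family. Canela, Garijo and Roesch [4] found copies of McMullen Julia sets near a degeneracy of that family. By work of Shishikura [5] and McMullen [6], generic bifurcation parameters have Julia sets of dimension two, but this gives no bound throughout a punctured neighborhood.

The closest quantitative result that we know is due to Pilgrim and Thurston [7, Theorem E]. Along a critically finite sequence $z^2+a_n/z^2$ with $a_n\to0$, they bound the Ahlfors-regular conformal dimension, and hence the Hausdorff dimension, below by $2/(1+2^{-n})$. Our bound concerns Hausdorff dimension only, but it holds for every nearby parameter and has the optimal constant. We know of no earlier limit law or sharp constant for a degeneration of this kind.

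The proofs use rescaling limits, as in Kiwi [8], and variation estimates of Lasota–Yorke type [9]. Computing an escape rate from the flux into a small hole follows the idea of Keller and Liverani [10]. The form $\kappa/\chi$, an escape rate divided by a Lyapunov exponent, is suggested by the Kantz–Grassberger relation [11]. Standard facts of complex dynamics can be found in [12].

Section 2 describes the dynamics near $\theta=12$. Section 3 proves the lower bounds, and Section 4 constructs the stable members that attain them. Section 5 gives examples.

## 2. Complex Dynamics of the Family near the Degenerate Parameter

### 2.1. Fixed Points, Critical Points and Limit Maps

By affine invariance, it suffices to treat $x^2-1$. Put

$$
\varepsilon=\frac{12-\theta}{32},\qquad \tau^2=\varepsilon,\qquad \lambda=\frac\Lambda2=-\log|\tau|,\qquad b=\frac{15}8,\qquad c=\frac38 .
$$

With $z=1-x^{-2}$, the map (1) is $x(1-z/2-z^2/8-\theta z^3/32)$. This equals

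$$
R(x)=R_0(x)+\varepsilon\frac{(x^2-1)^3}{x^5},\qquad\text{and}\qquad R'(x)=\frac{(x^2-1)^2\big(\varepsilon(x^2+5)-b\big)}{x^6}.
$$

Throughout, $\varepsilon\neq0$ is small, and limits are taken as $\varepsilon\to0$. The map $R$ is odd. Its critical points are the roots $\pm1$, the simple critical points $\pm x_0=\pm\sqrt{b/\varepsilon-5}$, and $0$. The last is sent with local degree five to the repelling fixed point $\infty$. By the *free critical points* we mean $\pm x_0$, whose orbits define the parameter plane in [2].

The critical points of $R_0$ are $\pm1$ and $0$. Thus $R_0$ is hyperbolic, and $B\cup U$ has full area. The triangle inequality shows that $R_0$ maps $\{|x|\le2/5\}$ into $\{|x|>12\}$, and $\{|x|\ge5\}$ into $\{|x|<0.39\}$. By the Schwarz lemma,

$$
\{|x|\le2/5\}\cup\{|x|\ge5\}\subset U,\qquad\text{so}\qquad 0<\kappa\le\tfrac27\log\tfrac{25}2 .\tag{3}
$$

Fix $r\in(0,1/20)$ so small that $|\log R(e^\zeta)|\le|\zeta|/2$ for $|\zeta|\le2r$ and all small $\varepsilon$. Set

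$$
D_\pm=\{\pm e^\zeta:|\zeta|<2r\},\qquad D=D_+\cup D_-,\qquad N(x)=\inf\{n\ge0:R^n(x)\in D\}.
$$

Orbits in $D_\pm$ stay there and converge to $\pm1$.

We call the coordinate $\xi=\tau^jx$ *scale $j$*. Locally uniformly on $\mathbb C^*$,

$$
\begin{aligned}
&\tau^5R(\tau\xi)\to c\xi^{-5},&&R(\xi)\to R_0(\xi),\\
&\tau^{-1}R(\xi/\tau)\to\xi+b/\xi,\qquad&&\tau^{j-2}R(\tau^{-j}\xi)\to\xi\quad(2\le j\le5).
\end{aligned}\tag{4}
$$

The even scales therefore follow $4\to2\to0\to0$. The odd scales form the cycle $1\to-1\to5\to3\to1$, whose limiting return map at scale $1$ is

$$
G(\xi)=\frac{c\,\xi^5}{(\xi^2+b)^5}.
$$

The critical points of $G$ are $0,\infty,\pm i\sqrt b$ and $\pm\sqrt b$. We have $\pm i\sqrt b\mapsto\infty\mapsto0$ and $G(\pm\sqrt b)=\pm\frac2{1125}\sqrt b$. Also, $|G(\xi)|\le|\xi|/2$ for $|\xi|\le1/2$. Hence $G$ is hyperbolic, and almost every $G$-orbit tends to the superattracting fixed point $0$.

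### 2.2. A Radial Model

Write $s=\log|x|$ and $dm=dA/(2\pi|x|^2)$, so that $m\{\alpha<s<\beta\}=\beta-\alpha$ and $\kappa=2m(B)/7$. A function $\rho(s)$ defines a radial measure $\rho m$. We write $f^\#=xf'/f$ for the derivative in logarithmic coordinates.

All measures below are absolutely continuous, and $\|\cdot\|_1$ is the total variation norm. The variation of a function over $\mathbb R$ is denoted by $\operatorname{Var}$. Constants $C$ do not depend on $\varepsilon$.

**Lemma 1.** *Let $I=[\alpha,\beta]$ and $f(x)=ax^de^{u(x)}$, with $a\ne0$ and $d\in\mathbb Z\setminus\{0\}$. Suppose that $u$ is holomorphic near the annulus $\{s\in I\}$, and that on this annulus*

$$
|u|+|xu'|\le\delta\,(e^{\alpha-s}+e^{s-\beta}),\qquad 0<\delta\le1 .
$$

*Then $\big\|f_*(1_Im)-|d|^{-1}1_{dI+\log|a|}\,m\big\|_1\le C\delta$, where $C$ is absolute.*

**Proof.** Write $f=a\varphi^d$ with $\varphi=xe^{u/d}$. The Jacobian of $\varphi$ with respect to $m$ is $\mathcal J=|1+xu'/d|^2$, and $\|(\mathcal J-1)1_Im\|_1\le C\delta$.

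The density of $\varphi_*(\mathcal J1_Im)$ counts preimages in the annulus. Rouché's theorem, applied to discs of radius $3\delta$ in the coordinate $\log x$, shows that this density is at least $1$ for $\alpha+3\delta\le s\le\beta-3\delta$. Its integral is at most $\beta-\alpha+C\delta$. Thus $\|\varphi_*(1_Im)-1_Im\|_1\le C\delta$. Now push forward by $ax^d$. □

Expanding $R$ in powers of $x$ gives

$$
R(x)=\begin{cases}
(c-\varepsilon)x^{-5}\,\big(1+O(e^{2s})\big),&s\le0,\\
(b-3\varepsilon)x^{-1}\,\big(1+O(e^{-2s}+e^{2(s-\lambda)})\big),&0\le s\le\lambda,\\
\varepsilon x\,\big(1+O(e^{2(\lambda-s)})\big),&s\ge\lambda .
\end{cases}\tag{5}
$$

The error terms obey the same bounds after applying $x\,d/dx$. Hence there is $H_0\ge3$ such that, for $H\ge H_0$, Lemma 1 applies to $R$ with $\delta=Ce^{-2H}$ on every interval at distance at least $H$ from $\{0,\lambda\}$. We may also assume that $|R^\#|<6$ there.

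Dropping the bounded terms in $\log|R|$ gives a continuous self-map of $[-\lambda,5\lambda]$:

$$
T(s)=-5s\ \text{ on }[-\lambda,0],\qquad T(s)=-s\ \text{ on }[0,\lambda],\qquad T(s)=s-2\lambda\ \text{ on }[\lambda,5\lambda].
$$

Let $P\rho(s)=\sum_{T(s')=s}\rho(s')/|T'(s')|$ and $I_j=[j\lambda,(j+1)\lambda]$. The interval $I_{-1}$ covers $I_0,\dots,I_4$. The other intervals map isometrically along $I_4\to I_2\to I_0\to I_{-1}$ and $I_3\to I_1\to I_{-1}$.

Consequently, $Ph=h$ for the function $h$ with values $5,3,2,2,1,1$ on $I_{-1},\dots,I_4$. We define the probability measure

$$
\nu=\frac{hm}{7\Lambda}.
$$

To treat convergence time and dimension together, fix $K\ge0$ and put

$$
\eta=K/\Lambda,\qquad w=\min(|R^\#|,6)^\eta,\qquad L\mu=R_*(w\mu),\qquad \|\mu\|=|\mu|(\widehat{\mathbb C}\setminus D).
$$

For $K=0$, we have $L=R_*$. Constants may depend on $K$. Since $R(D)\subset D$, the operator $L$ has norm at most $6^\eta$ for both $\|\cdot\|$ and $\|\cdot\|_1$. Unless stated otherwise, error terms in identities between measures refer to the seminorm $\|\cdot\|$.

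We shall use the estimate

$$
\big\|(w-1)1_{[-\lambda,5\lambda]}\,m-(\eta\log5)\,1_{[-\lambda,0]}\,m\big\|_1\to0 .\tag{6}
$$

Indeed, by (5), the region at distance at least $H_0$ from $s=0$ and $s=\lambda$ contributes $O(\eta+\eta^2\Lambda)$. On the two remaining annuli, (4) shows that $w\to1$ boundedly and almost everywhere at scales $0$ and $1$.

**Lemma 2.** *There is $q\in(0,1)$ such that, for every probability density $\rho$ supported in $[-\lambda,5\lambda]$ with $\operatorname{Var}\rho=V$, and every $n\le\Lambda$,*

$$
\|L^n(\rho m)-\nu\|_1\le C\big(V+n/\Lambda+\Lambda q^nV\big).
$$

**Proof.** Let $\operatorname{Var}^\circ$ be the sum of the variations inside the six intervals $I_j$. Each inverse branch of $T^k$ is defined on a whole $I_j$ and has slope of modulus at most $5^{-\lfloor k/4\rfloor}$. The images of these branches have disjoint interiors. Hence

$$
\operatorname{Var}^\circ P^k\rho\le5^{-\lfloor k/4\rfloor}V.
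$$

Replacing $P^k\rho$ by its averages on the $I_j$ causes a uniform error of at most this size.

On such step functions, $P$ is an irreducible stochastic matrix. It is aperiodic, since it has cycles of lengths two and three. Moreover, $\|P^j\|_{\infty\to\infty}\le5$, because $Ph=h$ and $1\le h\le5$. Taking $k=\lfloor n/2\rfloor$ and using $\sup\rho\le V$, we obtain

$$
\Big\|P^n\rho-\frac h{7\Lambda}\Big\|_\infty\le Cq^nV,\qquad \operatorname{Var}P^n\rho\le C\Big(q^nV+\frac1\Lambda\Big).\tag{7}
$$

Next, $\|R_*(1_Im)-(P1_I)m\|_1\le C$ for every interval $I\subset[-\lambda,5\lambda]$. To see this, discard the $H_0$-neighborhoods of $0$ and $\lambda$, and apply Lemma 1 to the remaining pieces. A function of variation $V$ is a superposition of interval indicators with total absolute weight at most $V$. Together with (6), this gives

$$
\|L(\rho m)-(P\rho)m\|_1\le C\operatorname{Var}\rho .\tag{8}
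$$

Apply (8) to $\rho,P\rho,\dots,P^{n-1}\rho$, sum the errors, and use (7). □

### 2.3. Loss of Memory and the Escape Rate

Call a probability measure *$\delta$-flat* if it is within $\delta$, in total variation, of $\rho m$ for some compactly supported probability density $\rho$ with $\operatorname{Var}\rho<\delta$.

**Lemma 3.** *Let $\mu$ be a probability measure and let $\delta>0$.*

*(i) The image of $\mu$ under $x^d$ is $\delta$-flat for all sufficiently large $|d|$.*

*(ii) If $\mu$ is carried by the basin of a superattracting fixed point $0$ of a rational map $f$, then $f^k_*\mu$ is $\delta$-flat for some $k$.*

**Proof.** (i) By approximation, assume that $\mu$ has a smooth, compactly supported density $g(s,\phi)$ with respect to $m$, where $\phi=\arg x$. Let $\bar g$ be its angular mean. For $d>0$, the image has density

$$
\frac1{d^2}\sum_{j=0}^{d-1}g\Big(\frac sd,\frac{\phi+2\pi j}d\Big)=\frac1d\,\bar g\Big(\frac sd\Big)+O(d^{-2})
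$$

on an $s$-interval of length $O(d)$. The main term has variation $O(1/d)$. Negative $d$ follows by inversion.

(ii) After finitely many steps, all but an arbitrarily small mass lies in a small Böttcher disc. Apply (i) in the Böttcher coordinate, choosing $g$ supported in that disc. The inverse coordinate has the form $aze^{O(z)}$. By Lemma 1 and superposition, it changes a measure $\rho m$ supported in the disc by at most a constant times $\operatorname{Var}\rho$. □

Let $\ell=\lfloor\sqrt\Lambda\rfloor$, and let $\mu^a$ be the image of $\mu$ under $\xi\mapsto a\xi$.

**Lemma 4.** *Fix a probability measure $\mu$, and let $a=a(\varepsilon)$ satisfy $\log|a|\in[-\lambda,5\lambda]$.*

*(i) Let $a=\tau^{-j}$ with $j\in\{-1,\dots,5\}$. Then $L^\ell\mu^a=\beta\nu+o(1)$, where $\beta=1$ for odd $j$ and $\beta=\mu(U)$ for even $j$.*

*(ii) If $\operatorname{dist}(T^k(\log|a|),\lambda\mathbb Z)\to\infty$ for every fixed $k\ge0$, then $L^\ell\mu^a=\nu+o(1)$.*

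*(iii) Uniformly in $a$, we have $\min_{0\le\beta\le1}\|L^\ell\mu^a-\beta\nu\|\to0$.*

**Proof.** Suppose that $R(a\xi)/a'$ converges locally uniformly on $\mathbb C^*$ to a nonconstant rational map $f$. Then

$$
\|L\mu^a-(f_*\mu)^{a'}\|_1\to0 .\tag{9}
$$

Indeed, $w(a\xi)\to1$ boundedly almost everywhere. For a continuous density supported in a small disc on which $f$ is univalent, (9) follows by change of variables. Finite sums of such densities are dense.

(i) By (4) and (9), finitely many steps bring the measure to scale $1$ or scale $0$. At scale $1$, apply Lemma 3(ii) to $G$.

At scale $0$, treat separately the parts carried by $B$ and by the basins of $0$ and $\infty$ under $R_0^2$. The first part enters $D$ in finitely many steps, up to mass $\delta$. Lemma 3(ii) applies to the second part, and to the third after one more step.

Thus, after a number $k$ of steps independent of $\varepsilon$, each surviving part is $\delta$-flat after normalization, up to $o(1)$. The associated density $\rho$ is supported in $[-\lambda,5\lambda]$ for small $\varepsilon$. Lemma 2 with $n=\ell-k$ gives the assertion with error $C\delta+o(1)$. Let $\delta\to0$.

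(ii) Fix $k$. Passing to subsequences, we may assume that the first $k$ branches of $T$ used by $\log|a|$ do not depend on $\varepsilon$. By (5), each step satisfies (9), with $(a',f)$ equal to one of

$$
(a^{-5},\,c\xi^{-5}),\qquad(a^{-1},\,b/\xi),\qquad(\varepsilon a,\,\xi).
$$

In each case, $\log|a'|=T(\log|a|)$. The composition of the limit maps is a monomial of degree at least $5^{\lfloor k/4\rfloor}$. For large $k$, Lemma 3(i) and Lemma 2 finish the argument as in (i).

(iii) By diagonal selection, every sequence has a subsequence on which either (ii) holds, or the distances in (ii) tend to infinity up to a first index $k$ at which they stay bounded. In the second case, take $k$ steps as in (ii), arriving at a multiplier $a_k$. On a further subsequence, $\tau^ja_k$ has a nonzero finite limit for some $j$. The measure is then a fixed probability measure at scale $j$, up to $o(1)$, and the proof of (i) applies. □

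**Lemma 5.** *Put $\gamma=K\chi-\kappa$. For each fixed $t>0$, uniformly for $0\le n\le t\Lambda$,*

$$
L^n\nu=e^{\gamma n/\Lambda}\nu+o(1).
$$

**Proof.** We first compute the defect $\mathcal E=R_*(hm)-hm$. Fix $H\ge H_0$. Split $hm$ into the part on $|s|\le H$, the part on $|s-\lambda|\le H$, and the rest.

By (4) and (9) with $K=0$, the images of the first two parts are fixed measures at scales $0$ and $-1$, up to $o(1)$. The first of these measures is the image under $R_0$. By Lemma 1, the image of the rest has density

$$
1_{[5H+\log c,\;5\lambda+\log c]}+3\cdot1_{[-\lambda+H+\log b,\;-H+\log b]}+2\cdot1_{[-\lambda+H,\;\lambda]}+1_{[\lambda,\;3\lambda]},\tag{10}
$$

up to total variation $O(e^{-2H})+o(1)$.

The function (10) equals $h$ outside bounded neighborhoods of $-\lambda$, $0$ and $5\lambda$. In each of these, the difference is a translate of a fixed step function. Hence, in total variation,

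$$
\mathcal E=(\mathcal E_{-1})^{\tau}+\mathcal E_0+(\mathcal E_5)^{\tau^{-5}}+O(e^{-2H})+o(1),
$$

where the finite signed measures $\mathcal E_j$ depend only on $H$. Their masses sum to $O(e^{-2H})$, since $\mathcal E$ has mass zero.

By (3), the set $B$ lies in $\{|s|<2\}$, where (10) equals $2$. Since $R_0^{-1}(B)=B$,

$$
\mathcal E_0(B)=(hm)(B)+2m(B)-(hm)(B)=7\kappa .
$$

Apply Lemma 4(i), extended by linearity, and then let $H\to\infty$. This gives

$$
L^\ell\mathcal E=-7\kappa\,\nu+o(1).
$$

Now put $\rho_0=\lambda^{-1}1_{[-\lambda,0]}$. By (6),

$$
L(hm)-R_*(hm)=7K\chi\,R_*(\rho_0m)+o(1)=7K\chi\,L(\rho_0m)+o(1).
$$

Lemma 2 gives $L^{\ell+1}(\rho_0m)=\nu+o(1)$. Adding the two contributions and dividing by $7\Lambda$, we find

$$
L^\ell(L\nu-\nu)=\frac\gamma\Lambda\nu+o(1/\Lambda).
$$

By (8), $\|L\nu-\nu\|_1=O(1/\Lambda)$. Thus $L^n\nu=\nu+o(1)$ uniformly for $n\le\ell$, and $\nu'=L^\ell\nu$ satisfies

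$$
L\nu'=(1+\gamma/\Lambda)\nu'+o(1/\Lambda).
$$

Iterate this identity at most $t\Lambda$ times, using $\|L^n\|\le6^{Kt}$. □

## 3. Lower Bounds for All Parameters near the Degeneracy

No assumption on the critical orbits is made in this section.

**Theorem 1.** *Let $\mu$ be a fixed absolutely continuous probability measure on $U$. As $\theta\to12$ in $\mathbb C\setminus\{12\}$, for each sign,*

$$
\sup_{n\ge0}\Big|\mu\{x:R^n(x)\in D_\pm\}-\tfrac12\big(1-e^{-\kappa n/\Lambda}\big)\Big|\to0 .
$$

*In particular, $\liminf_{\theta\to12}\Lambda^{-1}\int N\,d\sigma\ge\sigma(U)/\kappa$.*

**Proof.** Take $K=0$. Lemma 4(i) gives $\|R^\ell_*\mu-\nu\|\to0$. Both are probability measures and $\nu(D)\to0$, so the convergence also holds in total variation.

By Lemma 5, the mass of $R^n_*\mu$ outside $D$ is $e^{-\kappa n/\Lambda}+o(1)$, uniformly for $\ell\le n\le t\Lambda$. Since $R$ is odd and $\nu$ is radial, $R^{n-\ell}_*\nu$ gives equal masses to $D_+$ and $D_-$. This proves the assertion in that range.

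The two probabilities are nondecreasing in $n$, and their sum is at most one. Hence they are $o(1)$ for $n<\ell$, and within $e^{-\kappa t}+o(1)$ of $1/2$ for $n>t\Lambda$. Let $t\to\infty$.

The last claim follows from Fatou's lemma, applied to $\int_0^\infty\sigma(U\cap\{N>t\Lambda\})\,dt$. □

**Theorem 2.** *As $\theta\to12$ in $\mathbb C\setminus\{12\}$,*

$$
\dim_HJ_\theta\ge2-\frac{\kappa_*+o(1)}{\Lambda}.
$$

**Proof.** Fix $K>\kappa_*$, so that $\gamma>0$. Put $n=\lfloor t\Lambda\rfloor$, where the constant $t$ is chosen below. We work in the coordinate $\log x\in\mathbb C/2\pi i\mathbb Z$. Tile this cylinder by closed squares of side $\delta=2\pi/M$, with $M$ a large even integer.

Let $E$ be the set of $s\in[-\lambda,5\lambda]$ such that

$$
\operatorname{dist}(T^ks,\lambda\mathbb Z)\ge\sqrt\Lambda\qquad(0\le k\le\Lambda^{1/4}).
$$

The invariance of $h$ gives $\nu\{s\notin E\}=O(\Lambda^{-1/4})$.

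Keep the squares $Q$ that meet $\{s\in E\}$ and for which the concentric square $5Q$ contains no critical value of $R^n$. There are at most $2n+2$ critical values in $\mathbb C^*$, so the second condition removes $\nu$-measure $O(t\delta^2)$. Given $t$, fix $\delta$ so small that the kept squares have measure at least $1/2$. Selecting one of the four parity classes gives a family $\mathcal Q$ of disjoint squares, outside $D$, of total measure at least $1/8$.

For $Q\in\mathcal Q$, let $\mu_Q$ be normalized area on $\frac12Q$. These measures are translates of a single measure. Since $T$ is $5$-Lipschitz, every sequence of centers satisfies Lemma 4(ii). Lemma 5 and the inequality $w\le|R^\#|^\eta$ now give, for small $\varepsilon$ and all $Q\in\mathcal Q$,

$$
\int_{R^{-n}(\bigcup\mathcal Q)}|(R^n)^\#|^\eta\,d\mu_Q\ \ge\ (L^n\mu_Q)\Big(\bigcup\mathcal Q\Big)\ \ge\ \frac{e^{\gamma t}}9 .\tag{11}
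$$

Each inverse branch $\psi$ of $R^n$ on a square $Q'\in\mathcal Q$ extends univalently to the interior of $5Q'$. By Koebe's theorem, there is an absolute constant $C_0$ with the following property. If $x\in\frac12Q$, $R^n(x)\in Q'$ and $|(R^n)^\#(x)|>C_0$, then the branch through $x$ is a contraction of $Q'$ into $Q$.

Points with $|(R^n)^\#|\le C_0$ contribute at most $C_0^\eta\le2$ to (11). Changing variables in the rest, we obtain

$$
\sum_{\psi:\,Q'\to Q}\ \inf_{Q'}|\psi'|^{2-\eta}\ge c_0\Big(\frac{e^{\gamma t}}9-2\Big),
$$

where the sum runs over these contractions and $c_0>0$ is absolute. Choose $t$ so that the right side exceeds one.

For fixed $\varepsilon$, the branches form a finite graph-directed system with disjoint compact images and bounded distortion. Distribute mass from each piece to its children in proportion to the summands above. A piece of diameter $\varrho$ then receives mass $O(\varrho^{2-\eta})$. Since the children of a piece are separated by a fixed fraction of its diameter, the same bound holds for discs of radius $\varrho$.

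By the mass distribution principle, the limit set has dimension at least $2-\eta$. Its points have $R^n$-orbits in a compact subset of $\mathbb C^*$, with derivatives tending to infinity, so it lies in $J_\theta$. Finally, let $K\downarrow\kappa_*$. □

## 4. Stable Members That Attain the Bounds

### 4.1. The Critical Orbit

For small $\varepsilon>0$, take $\tau>0$ and $x_0>0$, and put $x_n=R^n(x_0)$.

**Lemma 6.** *For all large $k$ there are $\varepsilon_k>0$, with $\varepsilon_k\to0$, such that the following holds at $\varepsilon=\varepsilon_k$. The points $x_0,\dots,x_{4k}$ are positive, $x_{4k}=1$, and any two of them differ by a factor of at least two.*

**Proof.** Let $0<\varepsilon\le\varepsilon_*$, where $\varepsilon_*\le1/24$ is small. The map $R$ decreases on $(0,x_0]$ and increases on $[x_0,\infty)$, and $6<x_0<2\varepsilon^{-1/2}$. Its formula gives

$$
\begin{aligned}
&1/x\le R(x)\le b/x+\varepsilon x&&\text{if }x\ge1,\\
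&1/8\le x^5R(x)\le1&&\text{if }0<x\le1,\\
&\varepsilon x/2\le R(x)\le2\varepsilon x&&\text{if }x>1\text{ and }R(x)\ge1 .
\end{aligned}\tag{12}
$$

In the last case $x>x_0$, so $b/x<R(x)/2$.

Let $(S_k)$ be the following condition: for $0\le n\le4k$, we have $x_n<1$ when $n\equiv1\pmod4$, and $x_n>1$ otherwise. For fixed $k$, it holds for all small $\varepsilon$, by (4) and because $\tau x_{4j}\to G^j(\sqrt b)>0$.

Suppose that $(S_k)$ holds, except that $x_{4k}=1$ is allowed. Then (12) gives $x_{4j+4}\le4\varepsilon^2x_{4j}^5$ for $j<k$. Since $x_4/x_0\to2/1125$, we may choose $\varepsilon_*$ so that $x_4\le x_0/100$. Induction yields

$$
x_{4j+4}\le x_{4j}/100\qquad(0\le j<k).\tag{13}
$$

Let $\varepsilon_k$ be the supremum of those $e\le\varepsilon_*$ for which $(S_k)$ holds throughout $(0,e)$. By (13), $(S_k)$ forces $x_0\ge100^k$, so $\varepsilon_k\to0$.

For large $k$, some inequality in $(S_k)$ becomes an equality at $\varepsilon_k$. If this happened at an index below $4k$, then $x_{4k-1}=1$ at $\varepsilon_k$. For slightly smaller $\varepsilon$ we would have $1<x_{4k-1}<x_0$, hence $x_{4k}<1$, a contradiction. So the only equality is $x_{4k}=1$, and (13) holds at $\varepsilon_k$.

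By (12), $1/x_{4j}\le x_{4j+1}\le4/x_{4j}$. Together with (12) and (13), this shows that successive terms in each residue class modulo four change monotonically by a factor of at least $25$. The four classes are also separated from one another, since

$$
x_{4j+1}\le\tfrac1{25},\qquad 1\le x_{4j}\le2\varepsilon^{-1/2},\qquad \tfrac1{2\varepsilon}\le x_{4j+3}\le4\varepsilon^{-3/2},\qquad x_{4j+2}\ge\tfrac1{4\varepsilon^2}
$$

for all indices up to $4k$. □

### 4.2. Sharpness

**Theorem 3.** *Let $\theta_k=12-32\varepsilon_k$. For large $k$, the free critical points of this member land on the roots, and almost every starting point converges to a root. Moreover, along $\theta_k$,*

$$
\dim_HJ_{\theta_k}=2-\frac{\kappa_*+o(1)}\Lambda,\qquad \int N\,d\sigma=\Big(\frac{\sigma(U)}\kappa+o(1)\Big)\Lambda .
$$

*Consequently, (2) holds.*

**Proof.** Fix $0\le K<\kappa_*$, so that $\gamma<0$. Put $\omega(x)=|x|/(1+|x|^2)$, and let $\mu_n$ be the restriction to $\widehat{\mathbb C}\setminus D$ of

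$$
R^n_*\big(|(R^n)^\#|^\eta\,\omega^{2-\eta}m\big).\tag{14}
$$

We shall find a constant $t$ such that, for all large $k$,

$$
\|\mu_{n+\lfloor t\Lambda\rfloor}\|\le\tfrac12\|\mu_n\|\qquad\text{for every }n\ge0.\tag{15}
$$

*Step 1: Charts.* Outside $D$, the critical values of all iterates lie among $\infty$ and $\pm x_j$, $1\le j<4k$. An orbit ending outside $D$ meets at most one critical point, so the local degrees over these values are $1$, $2$ or $5$. The smallest $x_j$ is $x_1\sim2\sqrt b\,\tau$, which exceeds $2\tau$. The largest is $x_2\le x_1^{-5}<\tau^{-5}/32$.

We use charts $y_i(\zeta)$ defined for $|\zeta|<1$, with cores $\Delta_i=y_i(\{|\zeta|\le1/2\})$. They are of three kinds:

- the two caps $2\tau\zeta$ and $1/(2\tau^5\zeta)$;
- the charts $\pm x_je^{r\zeta}$, for $1\le j<4k$;
- the charts $ae^{r\zeta/2}$, where $a$ runs over a maximal $r/4$-separated subset, in the cylinder metric, of the part of $\widehat{\mathbb C}\setminus D$ not covered by the previous cores.

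The cores cover $\widehat{\mathbb C}\setminus D$ with bounded overlap. By Lemma 6, a chart contains no critical value except possibly at its center. Each chart avoids the forward invariant set $D'=\{\pm e^\zeta:|\zeta|<r\}$. At least half of each core, measured by area in $\zeta$, lies outside $D$.

Let $p_i$ be the probability measure on $\Delta_i$ proportional to $|\zeta|^{-9/5}dA(\zeta)$. We claim that

$$
\mu_n\le C\sum_i\mu_n(\Delta_i)\,p_i,\tag{16}
$$

with $C$ independent of $n$ and $k$.

Each component of the $R^n$-preimage of a chart has a univalent parametrization $\Phi$ by the unit disc such that $R^n(\Phi(u))=y_i(u^d)$, with $d\in\{1,2,5\}$. Its contribution to the density of (14) with respect to $dA(\zeta)$ is

$$
\frac1{2\pi}\Big|\frac{y_i'}{y_i}\Big|^\eta\sum_{u^d=\zeta}\left(\frac{|\Phi'(u)|}{1+|\Phi(u)|^2}\cdot\frac{|\zeta|^{1/d-1}}d\right)^{2-\eta}.
$$

The map $\Phi$ omits $D'$. By Koebe's theorem, its spherical derivative has uniformly bounded distortion on $|u|\le2^{-1/5}$. Also, $|y_i'/y_i|$ equals $r$, $r/2$ or $1/|\zeta|$.

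Summing over components, we see that the density on $|\zeta|\le1/2$ lies between $A$ and $CA|\zeta|^{-9/5}$, for some finite $A=A(n,i)$. The lower bound gives $A\le C\mu_n(\Delta_i)$, which proves (16).

*Step 2: Decay under $L$.* Every $p_i$ has the form $p^a$, where $p$ is one of four fixed measures and $\log|a|\in[-\lambda,5\lambda]$. Let $Z$ be the set where $\operatorname{dist}(s,\{0,\lambda\})\le H_0+1$, so that $\nu(Z)\to0$. By (16), Lemma 4(iii) and Lemma 5,

$$
\|L^j\mu_n\|\le\big(Ce^{\gamma j/\Lambda}+o(1)\big)\|\mu_n\|,\qquad (L^j\mu_n)(Z\setminus D)=o(1)\|\mu_n\|,\tag{17}
$$

uniformly for $n\ge0$ and $\ell\le j\le t\Lambda$. Here $C$ does not depend on $t$.

*Step 3: Removing the truncation in $w$.* Outside $D$, we have

$$
\mu_{n+1}-L\mu_n=R_*\big((|R^\#|^\eta-w)\mu_n\big).
$$

The factor $|R^\#|^\eta-w$ vanishes unless $|R^\#|>6$, and every core meeting that set lies in $Z$. For $\eta\le1/22$, the factor is at most $C\eta|R^\#|^{1/11}$.

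If $z_1,\dots,z_6$ are the zeros of $R$, then $R^\#=-5+\sum_jx/(x-z_j)$. Hence $\int_Z|R^\#|\,dm\le C$. The densities of the $p_i$ supported in $Z$ are bounded in $L^{11/10}(m)$, because $\frac95\cdot\frac{11}{10}<2$. Hölder's inequality and (16) give

$$
\|\mu_{n+1}-L\mu_n\|\le C\eta\,\mu_n(Z).
$$

Thus $e_j=\|\mu_{n+j}-L^j\mu_n\|$ satisfies $e_0=0$ and

$$
e_{j+1}\le(1+C\eta)e_j+C\eta\,(L^j\mu_n)(Z\setminus D).
$$

Use (17) for $j\ge\ell$, and $\|L^j\|\le2$ for $j<\ell$. It follows that $e_{\lfloor t\Lambda\rfloor}=o(1)\|\mu_n\|$, uniformly in $n$. Choosing $t$ with $Ce^{\gamma t}<1/4$ in (17) proves (15).

*Step 4: Conclusion.* The density of $\mu_n$ with respect to $m$ at $y\notin D$ is

$$
\omega(y)^{2-\eta}\sum_{R^n(x)=y}|(R^n)'(x)|_{\rm sph}^{-(2-\eta)},
$$

where the derivative is measured in the spherical metric. By (15), the sum over $n$ is finite for almost every $y\notin D$. That is, the Poincaré series converges there with exponent $2-\eta$.

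We now use McMullen's theorem [13]: if every critical point in the Julia set of a rational map is preperiodic, then the Hausdorff dimension of the Julia set equals the critical exponent of the Poincaré series. It gives $\dim_HJ_{\theta_k}\le2-K/\Lambda$ for large $k$. Let $K\uparrow\kappa_*$ and combine this with Theorem 2.

For $K=0$, we have $\|\mu_n\|=\frac12\sigma\{N>n\}$. So (15) shows that $N$ is finite almost everywhere, and that the variables $N/\Lambda$ are uniformly integrable. On $B$ they tend to zero pointwise, and on $U$ their limit law is given by Theorem 1. The formula for the mean follows. □

## 5. Examples

**Example 1.** Choose the starting point uniformly in the disc $|x-10|\le1$. Newton's method converges to $1$ from all of this disc. By (3), the disc lies in $U$, so the member $\theta=12$ of (1) fails on all of it. At this value $\infty$ is not fixed, so $\theta=12$ must be excluded from [2, Theorem 2(3)].

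Along the stable members $\theta_k$, almost every point of the disc converges to a root. However, the probability of reaching the farther root $-1$ tends to $1/2$. By Theorem 1 and (3), the median number of steps exceeds $0.96\Lambda$ for large $k$, although the neighborhoods $D_\pm$ of guaranteed convergence do not shrink.

**Example 2.** Let $\theta$ be real and slightly larger than $12$. The free critical points lie on the invariant imaginary axis, so they never converge to the roots. These members fail the stability test. Nevertheless, Theorem 1 gives them the same limit law as the members $\theta_k$, and their probability of non-convergence tends to zero as $\theta\downarrow12$.

**Example 3.** By (3), $\kappa_*<1.26$. Hence $\dim_HJ_\theta>2-1.26/\Lambda$ for every $\theta$ in some punctured disc about $12$.

The equality in Theorem 3 cannot hold throughout such a disc. The holomorphic maps $\varepsilon\mapsto R^n(x_0)^2$ tend to $1$ near each $\varepsilon_k$, but not at negative $\varepsilon$. By Vitali's theorem, they do not form a normal family on any punctured disc about $0$. Thus bifurcation parameters accumulate at $\theta=12$. Generic bifurcation parameters have $\dim_HJ_\theta=2$ by [6], so the upper limit in (2) cannot be replaced by a limit.
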